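\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.3in, bottom=1.4in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}{Conjecture}

\title{\vspace{-3em}Concavity of entropy of normalised sums: positive infinitely divisible summands and bounded free summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $S_n$ be a sum of $n$ i.i.d. real random variables with finite entropy and a finite logarithmic moment. The entropy $h(S_n/\sqrt n)$ is known to be nondecreasing in $n$. We prove that it is concave in $n$ when the summands are positive and infinitely divisible. We conjecture that these last two assumptions can be dropped, and without them we prove that $h(S_n)-c\log n$ is concave for $c=\frac1{125}$, in place of the conjectured $c=\frac12$. We settle the free probability version for all bounded summands, in a stronger form: the square root of the free entropy deficit is convex, and the exponent $\frac12$ is optimal.
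\end{abstract}

\bigskip

\begin{footnotesize}
\noindent {\em 2020 Mathematics Subject Classification.} Primary 60E15, 94A17; Secondary 60E07, 46L54.

\noindent {\em Key words.} entropy, central limit theorem, concavity, infinite divisibility, free convolution powers
\end{footnotesize}

\bigskip

\section{Introduction and results}

Let $X_1,X_2,\ldots$ be i.i.d. real random variables and $S_n=X_1+\dots+X_n$. We write $h(X)=-\int p\log p$ for the entropy of a random variable $X$ with density $p$. Call $X$ \emph{regular} if it has a density, $\E\log(1+|X|)<\infty$ and $h(X)>-\infty$. Our subject is the shape of the sequence
\begin{equation}\label{eq:hn}
h_n=h\left(\frac{X_1+\dots+X_n}{\sqrt n}\right)=h(S_n)-\frac12\log n,\qquad n=1,2,\ldots,
\end{equation}
whose terms are finite when $X_1$ is regular. The Shannon--Stam inequality gives $h_{2n}\geq h_n$. Artstein, Ball, Barthe and Naor \cite{ABBN} solved a long-standing problem by proving that $h_{n+1}\geq h_n$ (see also \cite{MB,TV}). Is each step of this ascent at most as large as the one before?

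Lamkin and Tkocz \cite{LT} asked such a question about another monotone sequence, the moments $\E(S_n/n)^p$ of averages of positive random variables. They proved log-convexity for $p<0$ and log-concavity for $0<p<1$. Their conjecture of log-convexity for $p>1$ was recently confirmed by Gon\c{c}alves, Madrid and Ramos \cite{GMR}. The limit $p\to0$ of their result says that $\E\log(S_n/n)$ is concave. Up to constants, this quantity is the entropy of a normalised sum of centred Gaussians with random variances $X_i$, conditional on the variances. This suggests that \eqref{eq:hn} itself may be concave, that is, that the entropy powers $e^{2h_n}$ form a log-concave sequence.

Some related facts are known. The unnormalised sequence $h(S_n)$ is concave, by the argument of Kaimanovich and Vershik \cite{KV} (see Madiman \cite{Mad} for differential entropy). Concavity of $(h_n)$ asks for more, namely
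\begin{equation}\label{eq:goal}
2h(S_n)-h(S_{n-1})-h(S_{n+1})\geq\frac12\log\frac{n^2}{n^2-1},\qquad n\geq2,
\end{equation}
which is an equality for Gaussian summands. It would contain the theorem of \cite{ABBN}, because a concave sequence with $h_{2^k}\geq h_1$ for all $k$ is nondecreasing. Monotonicity of higher order in entropic limit theorems was brought up by Yu \cite[Section VIII]{Yu}, who observed it for gamma and inverse Gaussian summands, where the law of $S_n$ is explicit.

Our first result establishes concavity for processes with one-sided jumps. A Gaussian component is allowed, and the variance may be infinite.

\begin{theorem}\label{thm:levy}
Let $(Y_t)_{t\geq0}$ be a real L\'evy process with no negative jumps such that $Y_{t_0}$ is regular for some $t_0>0$. Then $t\mapsto h(Y_t/\sqrt t)$ is concave on $[t_0,\infty)$.
\end{theorem}

A positive infinitely divisible random variable has the law of a subordinator at time $1$, so we get the following.

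\begin{corollary}\label{cor:id}
If $X_1$ is regular, positive and infinitely divisible, then the sequence \eqref{eq:hn} is concave.
\end{corollary}

This covers the lognormal, Pareto and positive stable laws, as well as every regular law with a log-convex density on $(0,\infty)$ (see \cite{SvH} for their infinite divisibility). We expect that regularity alone suffices, but we have not been able to prove it.

\begin{conjecture}\label{conj}
The sequence \eqref{eq:hn} is concave for every regular $X_1$.
\end{conjecture}

Two results which assume nothing about the shape of the law point in this direction. The first is \eqref{eq:goal} up to an absolute constant. It adds a term of the optimal order to the Kaimanovich--Vershik inequality.

\begin{theorem}\label{thm:const}
For every regular $X_1$, the sequence $h(S_n)-\frac1{125}\log n$, $n\geq1$, is concave.
\end{theorem}

The second is a counterpart of the conjecture for averages. Here $D(\cdot\|\cdot)$ denotes relative entropy.

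\begin{theorem}\label{thm:lln}
Let $X_1$ have mean $0$ and finite variance, and let $Z$ be a standard Gaussian random variable independent of the $X_i$. Then the sequence $D\big(\frac{S_n}{n}+Z\,\big\|\,Z\big)$, $n\geq1$, is convex.
\end{theorem}

In free probability we can answer the question for all bounded summands (for background, see \cite{MS}). Let $\mu$ be a compactly supported probability measure on $\R$ with mean $0$ and variance $1$. Its free convolution powers $\mu^{\boxplus t}$ exist for all real $t\geq1$, by \cite{NS}. Let $\mu_t$ be the image of $\mu^{\boxplus t}$ under $x\mapsto x/\sqrt t$, so that $\mu_n$ is the law of the normalised sum of $n$ free copies of $\mu$. Voiculescu's free entropy and free Fisher information are
\[
\chi(\mu)=\iint\log|x-y|\,\dd\mu(x)\dd\mu(y)+\frac34+\frac12\log2\pi,\qquad \Phi(\mu)=\frac{4\pi^2}{3}\int p^3,
\]
where $p$ is the density of $\mu$ (and $\Phi(\mu)=\infty$ if there is none). The deficits
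\[
\Delta(\mu)=\tfrac12\log(2\pi e)-\chi(\mu)\qquad\text{and}\qquad\Phi(\mu)-1
\]
are nonnegative and vanish for the semicircle law. Shlyakhtenko \cite{Sh} showed that $\Delta(\mu_t)$ and $\Phi(\mu_t)$ are nonincreasing along the integers, and Shlyakhtenko and Tao \cite{ST} extended this to real $t$.

\begin{theorem}\label{thm:free}
Let $\mu$ be a compactly supported probability measure on $\R$ with mean $0$ and variance $1$. Then
\[
t\mapsto\sqrt{\Delta(\mu_t)}
\]
is a convex function from $[1,\infty)$ to $[0,\infty]$. In particular, $t\mapsto\chi(\mu_t)$ is concave. If $\Phi(\mu)<\infty$, then $t\mapsto\sqrt{\Phi(\mu_t)-1}$ is convex on $[1,\infty)$ as well.
\end{theorem}

\begin{remark}\label{rem:sharp}
No smaller power of $\Delta(\mu_t)$ is convex in general. Take the free convolution of the Marchenko--Pastur law of rate $\frac14$ with the semicircle law of variance $\delta^2$, and standardise it to get $\mu$. For $1\leq t<4$, the Marchenko--Pastur law of rate $\frac t4$ has a single atom, of mass $1-\frac t4$. Voiculescu's computation of the free entropy dimension \cite[Section 6]{V2} gives $\Delta(\mu_t)/\log\frac1\delta\to(1-\frac t4)^2$ as $\delta\to0$, and $(1-\frac t4)^{2\alpha}$ is not convex for $0<\alpha<\frac12$.
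\end{remark}

Inequalities for entropies of sums are usually obtained by integrating an inequality for Fisher information along the heat flow. We do so in the free case, where the second derivative of $\Phi(\mu_t)$ turns out to be the integral of a perfect square. For Theorem \ref{thm:levy} this route is closed, because the corresponding inequality for Fisher information is false (Remark \ref{rem:fisher}). Instead we read the left hand side of \eqref{eq:goal} as the mutual information of two summands given the total. Fixing the total forces a negative correlation, and positivity of the jumps lets us convert that correlation into information with the sharp constant.

Section 2 contains the proofs of Theorems \ref{thm:levy}, \ref{thm:const}, \ref{thm:lln} and \ref{thm:free}. Section 3 describes two obstacles on the way to Conjecture \ref{conj}.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:levy}}

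We start with three standard facts. First, if $\E\log(1+|W|)<\infty$ and $C$ is a standard Cauchy random variable, then
\begin{equation}\label{eq:cauchy}
h(W)=\E\log\big(\pi(1+W^2)\big)-D(W\|C)<\infty.
\end{equation}
Second, let $A,U,V$ be independent and $S=A+U+V$. Denote mutual information by $I$. If the four entropies below are finite, then
\begin{equation}\label{eq:mi}
h(A+U)+h(A+V)-h(A)-h(S)=I(U;V\mid S).
\end{equation}
This is the chain rule, since $I(U;(V,S))=h(A+U)-h(A)$ and $I(U;S)=h(S)-h(A+V)$. Third, let $(U,V)$ be any pair of random variables and let $V'$ be a copy of $V$ independent of $U$. The Gibbs variational principle and $\log x\leq x-1$ give, for bounded measurable $g$,
\begin{equation}\label{eq:var}
I(U;V)\geq\E g(U,V)-\E e^{g(U,V')}+1.
\end{equation}

Put $\phi(t)=h(Y_t)$. A L\'evy process has a finite logarithmic moment at one positive time, or at all times, exactly when its L\'evy measure integrates $\log|x|$ over $\{|x|>1\}$ (see \cite[Theorem 25.3]{Sato}). Adding an independent summand does not decrease entropy. Hence $\phi$ is finite and nondecreasing on $[t_0,\infty)$. We want to show that $\phi(t)-\frac12\log t$ is concave there.

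\medskip
\noindent\emph{Step 1: $Y$ is a subordinator plus a linear function of time.} Entropy is translation invariant, so we can assume that $Y_t$ is the sum of the jumps made up to time $t$. By \eqref{eq:mi}, whenever $t-2\e\geq t_0$,
\begin{equation}\label{eq:second}
2\phi(t-\e)-\phi(t-2\e)-\phi(t)=I(Y_\e;Y_{2\e}-Y_\e\mid Y_t)\geq0.
\end{equation}
Being monotone and midpoint concave, $\phi$ is concave. Its right derivative $\phi'$ is thus nonincreasing on $(t_0,\infty)$ and has a derivative $\phi''$ almost everywhere.

Fix $t>t_0$ at which $\phi''(t)$ exists. For a large integer $N$, let $\e=t/N$ and $U_i=Y_{i\e}-Y_{(i-1)\e}$, $1\leq i\leq N$. Taylor's formula in \eqref{eq:second} gives
\[
-t^2\phi''(t)=\lim_{N\to\infty}N^2I(U_1;U_2\mid Y_t).
\]
Since $Y_t$ has a density, it is almost surely positive. Given $Y_t$, the $U_i$ are exchangeable and nonnegative, and their sum is constant. Lemma \ref{lm:exch} below yields
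\[
I(U_1;U_2\mid Y_t)\geq\frac{1}{2(N-1)^2}\,\E\left(1-\frac{Y_t^2}{NQ_N}\right)^2,\qquad Q_N=\E\Big[\sum_{i=1}^NU_i^2\,\Big|\,Y_t\Big].
\]
Let $Q$ be the conditional expectation, given $Y_t$, of the sum of the squares of the jumps up to time $t$. The jumps are positive and there is at least one, so $Q_N\geq Q>0$ almost surely. Thus $Y_t^2/(NQ_N)\to0$, and Fatou's lemma gives
\[
-t^2\phi''(t)\geq\frac12.
\]
As $\phi'$ is nonincreasing, it follows that for $t_0<a<b$,
\[
\phi'(a)-\phi'(b)\geq-\int_a^b\phi''(t)\,\dd t\geq\frac1{2a}-\frac1{2b}.
\]
So $\phi(t)-\frac12\log t$ is concave on $(t_0,\infty)$. The endpoint can be included because $\phi(t_0)\leq\phi(t_0+)$.

\medskip
\noindent\emph{Step 2: the general case.} Up to a linear function of time, the L\'evy--It\^o decomposition reads $Y=P+M+\sigma B$. Here $P$ collects the jumps larger than $1$, $M$ is the compensated sum of the other jumps, $B$ is a Brownian motion, and the three are independent.

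Assume first that $\sigma>0$. Let $M^{(k)}$ be the compensated sum of the jumps with sizes in $(\frac1k,1]$, let $\gamma$ be an independent standard gamma subordinator, and set
\[
Y^{(k)}_t=P_t+M^{(k)}_t+\sigma\frac{\gamma_{kt}-kt}{\sqrt k}.
\]
For $kt\geq2$, the modulus of the characteristic function of $Y_t^{(k)}$ at $\xi$ is at most
\[
(1+\sigma^2\xi^2/k)^{-kt/2}\leq(1+\sigma^2t\xi^2/2)^{-1}.
\]
In particular, $Y^{(k)}_t$ has a bounded density, and Step 1 applies to $Y^{(k)}$ on $[2/k,\infty)$. It remains to check that $h(Y^{(k)}_t)\to h(Y_t)$ for fixed $t>0$.

We have $Y_t^{(k)}\to Y_t$ in law. By Fourier inversion and dominated convergence, the densities $p_k$ of $Y^{(k)}_t$, $k\geq2/t$, are bounded by a common constant $K\geq1$ and converge uniformly to the density of $Y_t$. So the entropy integrals converge on bounded intervals. Moreover,
\[
-p_k(x)\log K\leq-p_k(x)\log p_k(x)\leq p_k(x)\log(1+x^2)+\frac1{1+x^2}.
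\]
The variables $\log(1+(Y_t^{(k)})^2)$ are uniformly integrable, since $P_t$ has a finite logarithmic moment and $Y_t^{(k)}-P_t$ is bounded in $L_2$. Hence the tails of the entropy integrals are uniformly small, and the convergence follows.

If $\sigma=0$, we apply the above to $Y+\delta B$ and let $\delta\to0$. For $t\geq t_0$ we have $h(Y_t+\delta B_t)\geq h(Y_t)$, while $\limsup_{\delta\to0}h(Y_t+\delta B_t)\leq h(Y_t)$ by \eqref{eq:cauchy} and the lower semicontinuity of relative entropy. So concavity passes to the limit.

All that is left is the lemma used in Step 1.

\begin{lemma}\label{lm:exch}
Let $N\geq2$ and let $U_1,\ldots,U_N$ be exchangeable nonnegative random variables whose sum is a constant $s>0$. Then
\[
I(U_1;U_2)\geq\frac1{2(N-1)^2}\left(1-\frac{s^2}{N\,\E\sum_{i}U_i^2}\right)^2.
\]
\end{lemma}
\begin{proof}
Let $m_1=\E U_1=s/N$ and $m_2=\E U_1^2$. The variance of the sum is zero, so
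\[
m_1^2-\E U_1U_2=\frac{m_2-m_1^2}{N-1}.
\]
We use \eqref{eq:var} with $g(x,y)=-\theta xy$ on $[0,s]^2$, where $\theta\geq0$. Since $e^{-z}\leq1-z+z^2/2$ for $z\geq0$,
\[
I(U_1;U_2)\geq-\theta\,\E U_1U_2+\theta m_1^2-\frac{\theta^2}2m_2^2=\theta\,\frac{m_2-m_1^2}{N-1}-\frac{\theta^2}{2}m_2^2.
\]
The best $\theta$ gives the bound $\frac1{2(N-1)^2}(1-m_1^2/m_2)^2$, which is the assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:const}}

Fix $n\geq2$ and write $N=n+1$, $S=S_N$. We have $\log\frac{n^2}{n^2-1}\leq\frac1{N(N-2)}\leq\frac3{N^2}$. In view of \eqref{eq:mi}, it is enough to show that
\begin{equation}\label{eq:const}
I(X_1;X_2\mid S)\geq\frac{3}{125N^2}.
\end{equation}
Without positivity, we replace the test function of Lemma \ref{lm:exch} by a bounded one. By continuity and the Riemann--Lebesgue lemma, there is $\omega\in\R$ such that $c=\E e^{i\omega X_1}$ satisfies $|c|^2=1-\frac1N$. Let
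\[
\zeta(x)=e^{i\omega x}-c,\qquad g(x,y)=-\frac1{10}\re\big(\zeta(x)\overline{\zeta(y)}\big).
\]
Then $|\zeta|\leq2$, $\E\zeta(X_1)=0$ and $\E|\zeta(X_1)|^2=\frac1N$. Moreover,
\[
\re\big(\zeta(x)\overline{\zeta(y)}\big)\geq-\tfrac14|\zeta(x)-\zeta(y)|^2\geq-1.
\]
Thus $g\leq\frac1{10}$, and so $e^g\leq1+g+0.52g^2$, because $(e^z-1-z)/z^2$ is increasing.

Given $S$, let $X_2'$ be a copy of $X_2$ independent of $X_1$. We apply \eqref{eq:var} conditionally on $S$ and average. As $X_1$ and $X_2$ are unconditionally independent, $\E g(X_1,X_2)=0$, and we obtain
\begin{equation}\label{eq:two}
I(X_1;X_2\mid S)\geq-\E g(X_1,X_2')-0.52\,\E g(X_1,X_2')^2\geq\frac{W}{10}-\frac{0.52\,T}{100},
\end{equation}
where
\[
W=\E\big|\E[\zeta(X_1)\mid S]\big|^2,\qquad T=\E\big(\E[\,|\zeta(X_1)|^2\mid S]\big)^2.
\]

To bound $W$ from below, note that $\E\zeta(X_1)e^{-i\omega S}=\frac1N\bar c^{\,N-1}$ and that $e^{-i\omega S}$ has variance $1-|c|^{2N}$. The Cauchy--Schwarz inequality and $N\geq3$ give
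\[
W\geq\frac1{N^2}\cdot\frac{(1-\frac1N)^{N-1}}{1-(1-\frac1N)^N}\geq\frac1{N^2}\cdot\frac{1/e}{19/27}>\frac1{2N^2}.
\]
By symmetry and Jensen's inequality,
\[
T\leq\E\Big(\frac1N\sum_{j=1}^N|\zeta(X_j)|^2\Big)^2\leq\frac1{N^2}+\frac1N\E|\zeta(X_1)|^4\leq\frac5{N^2}.
\]
The right hand side of \eqref{eq:two} is therefore at least $(0.05-0.026)N^{-2}$, which proves \eqref{eq:const}.

\subsection{Proof of Theorem \ref{thm:lln}}

For an integer $m\geq1$ and $s>0$, let $W_{m,s}=\sqrt{s/m}\,S_m+Z$ and
\[
K(m,s)=D(W_{m,s}\|Z)=\frac s2\E X_1^2+h(Z)-h(W_{m,s}).
\]
The sequence in question is $K(n,\frac1n)$. Fix $n\geq2$. We have $W_{m,m/n^2}=\frac1nS_m+Z$, whose entropy is concave in $m$ by \eqref{eq:mi}. Hence
\begin{equation}\label{eq:lln1}
K\Big(n-1,\frac{n-1}{n^2}\Big)+K\Big(n+1,\frac{n+1}{n^2}\Big)\geq2K\Big(n,\frac1n\Big).
\end{equation}
Put $V_m(s)=\E\big(\E[S_m/\sqrt m\mid W_{m,s}]\big)^2$. By \cite{GSV}, we have $\partial_sK(m,s)=\frac12V_m(s)$, and the Fisher information of $W_{m,s}$ equals $1-s(\E X_1^2-V_m(s))$. Now $W_{m,s}$ has the law of the normalised sum of $m$ independent copies of $\sqrt sX_1+Z$, and the Fisher information of normalised sums is nonincreasing \cite{ABBN}. Therefore $V_{n-1}\geq V_{n+1}\geq0$ (see also \cite{TV}). Since
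\[
\frac{n-1}{n^2}<\frac1{n+1}<\frac{n+1}{n^2}<\frac1{n-1},
\]
we get
\begin{align*}
K\Big(n-1,\frac1{n-1}\Big)-K\Big(n-1,\frac{n-1}{n^2}\Big)&=\frac12\int_{(n-1)/n^2}^{1/(n-1)}V_{n-1}\geq\frac12\int_{1/(n+1)}^{(n+1)/n^2}V_{n+1}\\
&=K\Big(n+1,\frac{n+1}{n^2}\Big)-K\Big(n+1,\frac1{n+1}\Big).
\end{align*}
Adding this to \eqref{eq:lln1} gives the theorem.

\subsection{Proof of Theorem \ref{thm:free}}

We treat the Fisher information first, so assume that $\Phi(\mu)<\infty$ and put $J(t)=\Phi(\mu_t)=t\Phi(\mu^{\boxplus t})$. By \cite{ST}, $J(t)\leq J(1)$ for all $t\geq1$.

\medskip
\noindent\emph{Step 1: regularisation.} Let $G_t(z)=\int(z-y)^{-1}\dd\mu^{\boxplus t}(y)$ for $\im z>0$. We need the following known facts.

\noindent
1) The function $G_t(z)$ is smooth in $(t,z)$ for $t>1$ and satisfies the Burgers-type equation $t\partial_tG_t+(z-1/G_t)\partial_zG_t=0$. This follows by differentiating the subordination relation of \cite{BB}, and it is the starting point of the complex analytic argument in \cite{ST}.

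\noindent
2) We have $1/G_t(z)=z-\int(z-y)^{-1}\dd\tau_t(y)$ for a positive measure $\tau_t$ whose mass is the variance $t$ (see \cite{Maa}).

\noindent
3) If $\mu$ is supported in $[-r,r]$, then $\mu^{\boxplus t}$ is supported in $[-tr,tr]$, by its description as a compression \cite{NS}.

Let $t$ range over a compact subinterval of $(1,\infty)$, and choose $L$ so that all the corresponding $\mu^{\boxplus t}$ are supported in $[-L+1,L-1]$. For $\e>0$ and $x\in\R$, define
\[
G=G_t(x+i\e t)=u-iv=|G|e^{-i\theta},\qquad F=\frac1G,\qquad R=\frac{x-F}{t},
\]
where $v>0$ and $0<\theta<\pi$. Then $v/\pi$ is the density of the convolution of $\mu^{\boxplus t}$ with the Cauchy law of scale $\e t$. Consequently,
\[
J_\e(t)=\frac{4t}{3\pi}\int_\R v^3\,\dd x
\]
increases to $J(t)$ as $\e\downarrow0$.

Dots will denote derivatives in $t$, and primes derivatives in $x$. By 1), $\dot G=-RG'$, and so $\dot F=-RF'$. Hence $\dot R=-R(1-F')/t=-RR'$, and
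\begin{equation}\label{eq:burgers}
\dot G=-RG',\qquad \ddot G=(R^2G')'.
\end{equation}
For fixed $\e$, the functions $R$ and $R'$ are bounded by 2). Also $G=O(|x|^{-1})$ and $v,G',G''=O(x^{-2})$ at infinity, uniformly in $t$. This justifies the differentiations under the integral sign and the integrations by parts below.

\medskip
\noindent\emph{Step 2: two derivatives.} Set
\[
A=\int v^3,\qquad B=\int v^2\theta',\qquad C=\int v^3|F'|^2.
\]
We have $\im(F'/F)=-\im(G'/G)=\theta'$. So \eqref{eq:burgers} gives $t\dot v=\im\big((x-F)G'\big)=-xv'+\theta'$, and thus $t\dot A=A+3B$. Next,
\[
\ddot A=6\int v\dot v^2-3\int v^2\im(R^2G')'=6\int v\Big[\big(\im(RG')\big)^2+v'\im(R^2G')\Big].
\]
Write $R=a+ib$, so that $b=-v/(t|G|^2)$. The expression in square brackets equals
\[
(bu'-av')^2+v'\big(2abu'-(a^2-b^2)v'\big)=b^2|G'|^2=\frac{v^2|F'|^2}{t^2}.
\]
Therefore $t^2\ddot A=6C$. Since $J_\e=\frac{4}{3\pi}tA$, we arrive at
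\begin{equation}\label{eq:derivs}
\dot J_\e=\frac4{3\pi}(2A+3B),\qquad\ddot J_\e=\frac4{3\pi t}(2A+6B+6C).
\end{equation}

\medskip
\noindent\emph{Step 3: a perfect square.} For complex valued functions on $\R$, consider the real inner product $\langle f,g\rangle=\frac1\pi\int\re(f\bar g)\,v$, and let
\[
\Psi=2vF'+i\bar G.
\]
Closing the contour in the upper half-plane shows that $\int G^3\,\dd x=0$. The imaginary part of this reads $3\int u^2v=\int v^3$, so $\|G\|^2=\frac4{3\pi}A$. Moreover, $\|2vF'\|^2=\frac4\pi C$ and $\langle2vF',i\bar G\rangle=\frac2\pi\int v^2\im(F'G)=\frac2\pi B$. Comparing with \eqref{eq:derivs}, we obtain the key identities
\begin{equation}\label{eq:square}
J_\e=t\|i\bar G\|^2,\qquad\dot J_\e=2\langle\Psi,i\bar G\rangle,\qquad\ddot J_\e=\frac2t\|\Psi\|^2.
\end{equation}
In particular, $J_\e$ is convex. So its limit $J$ is convex, and hence continuous, on $(1,\infty)$.

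\medskip
\noindent\emph{Step 4: the square root.} We shorten the vector $i\bar G$ in a direction which is almost orthogonal to $\Psi$. Let $H=iF\mathbf 1_{[-L,L]}$. In what follows, $o(1)$ refers to $\e\to0$ and is uniform in $t$. By the choice of $L$,
\[
\frac1\pi\int_{-L}^Lv=1+o(1),\qquad\theta|_{x=-L}=\pi+o(1),\qquad\theta|_{x=L}=o(1).
\]
Since $FG=1$, we have $\langle i\bar G,H\rangle=1+o(1)$. Since $v^2\im(F'\bar F)=v^2|F|^2\theta'=\theta'\sin^2\theta$,
\[
\langle\Psi,H\rangle=\frac1\pi\int_{-L}^L\big(2\theta'\sin^2\theta+v\big)=-1+1+o(1)=o(1).
\]
Finally, $v|F|^2=\im F$, so 2) gives
\[
\|H\|^2=\frac1\pi\int_{-L}^L\im F\leq\frac{2L\e t}{\pi}+t=t+o(1).
\]
Together with \eqref{eq:square}, these estimates show that for every fixed $\lambda\in\R$,
\[
0\leq\frac2t\big\|\Psi+\lambda(ti\bar G-H)\big\|^2\leq\ddot J_\e+2\lambda\dot J_\e+2\lambda^2(J_\e-1)+o(1).
\]
Put $y=J-1$. Letting $\e\to0$, we find that for every $\lambda\in\R$,
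\[
\ddot y+2\lambda\dot y+2\lambda^2y\geq0
\]
in the sense of distributions on $(1,\infty)$. The coefficients are constant, so the convolution $\tilde y$ of $y$ with a smooth compactly supported probability density satisfies these inequalities pointwise, wherever it is defined. Hence $\tilde y\geq0$, $\ddot{\tilde y}\geq0$ and $\dot{\tilde y}^2\leq2\tilde y\ddot{\tilde y}$. It follows that $\sqrt{\tilde y+\delta}$ is convex for every $\delta>0$. Letting $\delta\to0$ and removing the mollification, we conclude that $\sqrt{J-1}$ is convex on $(1,\infty)$. The endpoint can be included because $J(1)\geq J(1+)$.

\medskip
\noindent\emph{Step 5: entropy.} We now drop the assumption $\Phi(\mu)<\infty$. For $r>0$, let $w_r$ be the centred semicircle law of variance $r$, and let $\mu^{(r)}$ be $\mu\boxplus w_r$ rescaled to variance $1$. By \cite{V5} (see also \cite[Chapter 8]{MS}), we have $\Phi(\mu\boxplus w_r)\leq1/r$ and
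\[
\Delta(\mu_t)=\frac12\int_0^\infty\Big(\Phi(\mu_t\boxplus w_r)-\frac1{1+r}\Big)\dd r=\int_0^\infty\Big(\Phi\big((\mu^{(r)})_t\big)-1\Big)\frac{\dd r}{2(1+r)}.
\]
The second equality holds because $\mu_t\boxplus w_r$ is the dilation of $(\mu^{(r)})_t$ by $\sqrt{1+r}$. By Step 4, applied to each $\mu^{(r)}$, the quantity $\sqrt{\Delta(\mu_t)}$ is an $L_2$-norm, in the variable $r$, of nonnegative convex functions of $t$. It is therefore convex by Minkowski's inequality. So is its square, which means that $\chi(\mu_t)$ is concave.

\section{Final remarks}

\begin{remark}\label{rem:fisher}
Unlike its free counterpart, the classical Fisher information $J_n$ of $S_n/\sqrt n$ need not be convex, even in the setting of Theorem \ref{thm:levy}. Let $S_n=N_n+\sigma B_n$, where $N$ is a Poisson process and $B$ is an independent Brownian motion. By the formula from \cite{GSV} used in Section 2.3,
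\[
J_n=\frac1{\sigma^2}-\frac{e_n}{n\sigma^4},\qquad e_n=\E\big(N_n-\E[N_n\mid S_n]\big)^2.
\]
As $\sigma\to0$, we have $e_n=\exp\big(-\frac{1+o(1)}{8n\sigma^2}\big)$. For the upper bound, estimate $N_n$ by the integer nearest to $S_n$. For the lower bound, note that the conditional variance of $N_n$ is bounded away from $0$ on the event $\{|S_n-\frac12|\leq\sigma^2\}$. Thus $e_n/e_{n+1}\to0$, and for each $n\geq2$ we have $J_{n-1}+J_{n+1}<2J_n$ once $\sigma$ is small enough.
\end{remark}

\begin{remark}
Both structural hypotheses of Corollary \ref{cor:id} enter through Lemma \ref{lm:exch}. Positivity makes the test function nonpositive, so that its exponential is dominated by a quadratic. Infinite divisibility lets us split the sum into pieces whose squared conditional means are negligible compared with their conditional second moments. The argument for Theorem \ref{thm:const} avoids both hypotheses at the cost of the constant. We do not know whether Theorem \ref{thm:levy} holds when jumps of both signs are allowed.
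\end{remark}

\end{document}
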